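\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Imm}{Im}

\title{Depth Collapse for Curvature-Based Robustness Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
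\maketitle

\begin{abstract}
A curvature-based certificate turns a global bound on the Hessian of a neural network into a radius within which its prediction cannot change. Singla and Feizi (2020) gave such bounds for networks of every depth and left scaling the method up to future work. We show that what scaling can gain is bounded independently of depth, width and dimension. Take inputs in the unit ball of $\R^D$ and a sigmoid or tanh network of any size. There is one two-layer network, with $O_\rho(D\log D)$ neurons, that certifies at radius $\exp(-\tilde O(\rho^{-8}))$ every input that the large network certifies at radius $\rho$. An exponential loss is unavoidable: three layers can certify radius $\rho$ where two layers certify only $\exp(-\Omega(\rho^{-2/3}))$. The collapse also holds for softplus, with a doubly exponential loss. As a consequence, we obtain an explicit task with constant separation between the classes on which, at every fixed radius, all networks have certified accuracy at most $1/2+o(1)$. The proof writes a deep tanh network as an integral against a spectral measure whose support does not grow with the depth.
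\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to an input can alter the prediction of a neural network \cite{szegedy}. A certified defense answers this threat with a proof that the prediction is constant on a ball around the input. The value of such a defense depends on which classifiers it is able to certify, and the usual hope is that larger networks will certify more.

Singla and Feizi \cite{sf} introduced a second-order defense with two parts. A global bound $K$ on the Hessian is computed from the weights. A Lagrangian dual, which this bound makes convex, then yields an $\ell_2$ certificate. They give one curvature bound for two-layer networks and another for arbitrary depth. In their MNIST experiments, certified accuracy falls from 69.79\% to 57.78\% to 53.19\% as the depth goes from two to four. This could be an effect of training. It leaves open whether well-chosen deep networks can do far better under the same bound.

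In this work, we limit that possibility for all choices of weights. Every network with curvature bound $K$ is within $\eps K$, uniformly on the unit ball, of a two-layer network with curvature bound $A(\eps)K$ and width $A(\eps)D\log(2D)$ (Theorem~\ref{thm:collapse}). The factor $A(\eps)$ depends on neither the dimension, the width nor the depth. Hence a family of tasks can be certified at a dimension-free radius by networks of some size if and only if it can be so certified by two-layer networks of nearly linear width (Theorem~\ref{thm:cert}).

Bounded $K$ does not force the usual weight norms to be bounded. If $H$ is a $D\times D$ Hadamard matrix with entries $\pm1$, the network
\[
f(x)=\frac1D\sum_{j=1}^D\tanh\big((H\tanh x)_j+b_j\big)
\]
has $K<2$. Yet the rows of $H$ have $\ell_1$ norm $D$, and the product of the Frobenius norms of the layers is $D$. Arguments based on those norms therefore do not apply. Approximating the layers one at a time by polynomials also fails to give our rate, because the degrees multiply.

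Our contributions are as follows.
\begin{itemize}
\item We prove the collapse to two layers for sigmoid, tanh and softplus, the three activations analyzed in \cite{sf}. For the first two, $A(\eps)=\exp(\tilde O(\eps^{-4}))$ at every depth (Theorems~\ref{thm:collapse}--\ref{thm:fourier}).
\item For these two activations, we show that the loss must be exponential in a power of $1/\rho$ already at depth three (Theorem~\ref{thm:three}). Unlimited depth can change only that power.
\item We give an explicit, well-separated task on which no network of any size certifies a constant radius (Theorem~\ref{thm:explicit}).
\end{itemize}

\section{Related work}

\textbf{Second-order certificates.} A closed-form certificate from a Hessian bound appears in \cite{weng}. After \cite{sf}, compositional and local curvature bounds were developed in \cite{esf,sharifi}, and bounds on the third derivative in \cite{ef}. Those papers improve the bound for a given network. We ask what the bound of \cite{sf} can certify when the network is chosen freely. For Lipschitz certificates, questions of this kind are studied in \cite{huster,anil,depthlip}.

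\textbf{Depth separation and depth reduction.} Three layers can be exponentially more efficient than two \cite{hajnal,eldan}. This remains true for $O(1)$-Lipschitz targets at constant accuracy \cite{srv}, so a Lipschitz bound on the function does not imply a collapse. Positive results are known for radial functions \cite{ses} and for networks whose rows have bounded $\ell_1$ norm \cite{zlj,venturi}. The closest to ours is that of Venturi et al.\ \cite{venturi}. Their shallow approximant has size polynomial in the first-layer width, with an exponent that grows exponentially with the depth. We need no bound on the row norms, and depth and width do not enter our bounds.

\textbf{Techniques.} Evaluating a formula through the resolvent of a tree, and controlling the spectrum near zero by a witness of small norm, is an idea from quantum query algorithms \cite{fgg,lmrss}. Our spectral formula adapts it to tanh networks. Compressing a long sum by an infinitely divisible random projection comes from data-stream sketching \cite{indyk,pettie}. The passage from a Fourier integral to a finite network follows Barron \cite{barron}. Our hard tasks use the inner-product function, as in \cite{hajnal}.

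\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $|W|$ for the entrywise absolute value, and $\preccurlyeq$ for the semidefinite order. The activation $\sigma$ is sigmoid, tanh or softplus, with $g=\sup|\sigma'|$ and $h=\sup|\sigma''|$. A network with $L\ge2$ layers computes
\[
z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(I)}=W^{(I)}\sigma(z^{(I-1)})+b^{(I)},\qquad f=z^{(L)}\in\R .
\]
As in \cite{sf}, $f$ is the difference of two logits. Labels are $y\in\{\pm1\}$. Put
\[
r^{(1)}=\|W^{(1)}\|,\quad r^{(I)}=g\|W^{(I)}\|r^{(I-1)},\qquad
S^{(L-1)}=|W^{(L)}|,\quad S^{(I)}=gS^{(I+1)}|W^{(I+1)}|.
\]
The curvature bound of \cite[Theorem 4]{sf} is
\[
K(f)=h\sum_{I=1}^{L-1}\kappa_I,\qquad \kappa_I=(r^{(I)})^2\max_jS^{(I)}_j .
\]
We assume $K(f)>0$, since otherwise $f$ is constant. For a two-layer network $\hat f=c_0+\sum_jc_j\sigma(w_j\cdot x+b_j)$, put
\[
K_2(\hat f)=h\Big\|\sum_j|c_j|w_jw_j^T\Big\|.
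\]
This is the bound of \cite[Theorem 3]{sf} for sigmoid and tanh. For softplus it is at least as large as their bounds. The identity $\mathrm{sigmoid}(z)=(1+\tanh(z/2))/2$ converts sigmoid networks into tanh networks and back, and preserves both $K$ and $K_2$. We therefore treat only tanh and softplus. For both, $0\le\sigma'\le g=1$.

Given a bound $K\ge\sup_x\|\nabla^2f(x)\|$, the \emph{certified radius} $\rho_f(x_0)\ge0$ at an input $x_0$ with label $y$ is defined by the dual problem of \cite{sf}:
\[
\tfrac12\rho_f(x_0)^2=\max_{0\le\eta\le1/K}\ \inf_x\Big[\tfrac12\|x-x_0\|^2+\eta\,yf(x)\Big].
\]
We use $K(f)$ for a general network $f$ and $K_2(\hat f)$ for a two-layer network $\hat f$. Singla and Feizi report the distance from $x_0$ to the minimizer at a saddle point. That distance is at most $\rho_f(x_0)$, with equality when their tightness test succeeds.

\section{Using two layers to match the certificates of deep networks}

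Our main result replaces an arbitrary network by a shallow one while keeping the curvature bound under control.

\begin{theorem}\label{thm:collapse}
For $0<\eps\le1/2$ there is $A(\eps)\ge1$ with the following property. For all $D$ and $R>0$ and every network $f$ on $\R^D$, there is a two-layer network $\hat f$ with the same activation and at most $A(\eps)D\log(2D)$ hidden neurons such that
\[
\sup_{\|x\|\le R}|f(x)-\hat f(x)|\le\eps R^2K(f),\qquad K_2(\hat f)\le A(\eps)K(f).
\]
With an absolute constant $C$, one can take
\begin{equation}\label{eq:A}
A(\eps)=\begin{cases}\exp\big(C\eps^{-4}\log(1/\eps)\big)&\text{for sigmoid and tanh},\\
\exp\exp\big(C\eps^{-2}\log(1/\eps)\big)&\text{for softplus}.\end{cases}
\end{equation}
\end{theorem}

Appendix~\ref{app:collapse} derives this from the Fourier representation of Section~\ref{sec:fourier}. The approximation error is measured in the right unit for certification, because a certificate of radius $\rho$ forces a margin of $K\rho^2/2$. This leads to the next theorem, proved in Appendix~\ref{app:cert}.

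\begin{theorem}\label{thm:cert}
Let $0<\rho\le1$ and $A=A(\rho^2/32)$. For every network $f$ there is a two-layer network $\hat f$ with at most $AD\log(2D)$ hidden neurons such that, for every labeled input with $\|x_0\|\le1$,
\[
\rho_f(x_0)\ge\rho\quad\Longrightarrow\quad\rho_{\hat f}(x_0)\ge\frac{\rho}{4\sqrt A}.
\]
For sigmoid and tanh, the radius on the right is $\exp(-O(\rho^{-8}\log(2/\rho)))$.
\end{theorem}

The network $\hat f$ does not depend on the data. So, on every distribution supported in the unit ball, its certified accuracy at the smaller radius is at least that of $f$ at radius $\rho$.

\section{Fourier representation for deep networks}\label{sec:fourier}

In Sections~\ref{sec:gate} and~\ref{sec:spectral} we scale the output so that $\sum_I\kappa_I=1$, and set
\[
d=\eps^{-2},\qquad T=\eps^{-4},\qquad\Lambda=12\sqrt{dT}=12\eps^{-3}.
\]

\subsection{Removing most of the nonlinearity}\label{sec:gate}

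We index hidden neurons by $u,v$ and call the output neuron $o$. The weight from $u$ to a neuron $v$ of the next layer is $W_{vu}$. For $v$ in layer $I$, let $s_v=S^{(I)}_v$. Then $s_u=\sum_vs_v|W_{vu}|$, with $s_o=1$. Define
\[
z_v^0=z_v(0),\qquad w_v=\nabla z_v(0),\qquad \ell_v(x)=w_v\cdot x,
\]
\[
Q_v=w_vw_v^T+\sum_u|W_{vu}|Q_u,\qquad Q_o=\sum_u|W_{ou}|Q_u,\qquad E_v(x)=x^TQ_vx .
\]
Sums over $u$ are empty in the first layer. The Jacobian of layer $I$ has norm at most $r^{(I)}$, so $\sum_{v\in I}s_vw_vw_v^T\preccurlyeq\kappa_I\bI$. Induction on $I$ gives
\begin{equation}\label{eq:energy}
\sum_{v\in I}s_vQ_v\preccurlyeq\bI\quad\text{for every hidden layer }I,\qquad Q_o\preccurlyeq\bI .
\end{equation}

Call a layer \emph{strong} if $\kappa_I>\eps^2$, and \emph{weak} otherwise. There are at most $d$ strong layers. Give each neuron a gate: $\gamma_v(x)=e^{-E_v(x)/T}$ in strong layers and $\gamma_v=0$ in weak layers. Let
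\[
\phi_v(t)=\sigma(z_v^0+t)-\sigma(z_v^0),\qquad\phi_v^\gamma(t)=\phi_v(\gamma t)/\gamma,\qquad\phi_v^0(t)=\sigma'(z_v^0)t .
\]
The \emph{gated network} has $\Delta_v=\ell_v$ in the first layer and $\Delta_v=\sum_uW_{vu}\phi_u^{\gamma_u}(\Delta_u)$ afterwards.

\begin{lemma}\label{lem:gate}
For $\|x\|\le1$ we have $|f(x)-f(0)-\Delta_o|\le3\eps$ and $\sum_{v\ne o}s_v\Delta_v^2\le1$.
\end{lemma}

The idea is that a neuron can act nonlinearly only by shrinking the signal, and the total shrinkage across all layers is bounded. The weak layers therefore contribute through the $\ell_2$ norm of their $\kappa_I$, which is small however many of them there are. See Appendix~\ref{app:gate}.

We separate the nonlinear part of the gated network by writing
\begin{equation}\label{eq:rem}
e_v=\Delta_v-\ell_v,\qquad n_v=\phi_v^{\gamma_v}(\Delta_v)-\sigma'(z_v^0)\ell_v,\qquad\text{so that}\quad e_v=\sum_uW_{vu}n_u .
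\end{equation}

\subsection{Spectral formula for tanh networks}\label{sec:spectral}

Let $p$ range over $\pi/2,3\pi/2,5\pi/2,\dots$. The partial fraction expansion of tanh gives, for real $z$,
\begin{equation}\label{eq:pf}
\sum_p\frac{2}{z^2+p^2}=\frac{\tanh z}{z}\le1 .
\end{equation}
Put
\[
\bZ=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\bX=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\bM_p(z)=z\bZ+p\bX .
\]
Then $\bM_p(z)^2=(z^2+p^2)\bI$. For a given neuron $v$, let $\nu_p=((z_v^0)^2+p^2)^{1/2}>1$. The matrices $\bU_p=\bM_p(z_v^0)/\nu_p$ and $\bO_p=\bX\bU_p$ are real and orthogonal.

We now deform \eqref{eq:rem} by a complex parameter $\zeta$, replacing $e_v$ and $n_v$ by $2\times2$ diagonal matrices. Let $\be_v=\sum_u|W_{vu}|\bn_u$, where the two diagonal entries of $\bn_u$ are first swapped if $W_{vu}<0$. With $\bV=\ell_v\bZ+\be_v$ and $\bB_p=\nu_p(\bU_p+\zeta\bI)$, let
\begin{equation}\label{eq:deform}
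\bn_v=\sum_p\frac2{\nu_p^2}\Diag\Big(\bO_p\big[\be_v-\gamma_v\bV(\bB_p+\gamma_v\bV)^{-1}\bV\big]\bO_p^T\Big).
\end{equation}
Here $\Diag$ keeps the diagonal of a matrix. Denote the upper left entry of $\be_o$ by $G(x,\zeta)$.

\begin{lemma}\label{lem:spectral}
Let $\sigma=\tanh$ and $\|x\|\le1$. There is a finite positive measure $m_x$ on $[-\Lambda,\Lambda]\setminus\{0\}$ such that
\[
G(x,\zeta)=\int\frac{dm_x(\lambda)}{\lambda-\zeta}\quad(|\zeta|>\Lambda),\qquad
e_o(x)=\int\frac{dm_x(\lambda)}{\lambda},\qquad\int\frac{dm_x(\lambda)}{\lambda^2}\le2 .
\]
\end{lemma}

See Appendix~\ref{app:spectral} for the proof. The last bound is independent of the depth because the sum in \eqref{eq:pf} is at most $1$. Any larger constant there would be raised to a power by the layers.

\subsection{Frequencies with bounded covariance}

\begin{theorem}\label{thm:fourier}
For $0<\eps\le1/2$ there is $A_0(\eps)$ of the form \eqref{eq:A} with the following property. For every network $f$, with $K=K(f)$, there is a positive measure $\mu$ on pairs $(\omega,b)\in\R^D\times\R$ that has mass at most $A_0K$, satisfies $\int\omega\omega^Td\mu\preccurlyeq A_0K\bI$, and obeys
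\[
\sup_{\|x\|\le1}\Big|f(x)-f(0)-\nabla f(0)\cdot x-\int\cos(\omega\cdot x+b)\,d\mu\Big|\le\eps K .
\]
\end{theorem}

The argument for tanh runs as follows. By Lemma~\ref{lem:spectral}, the function $1/\lambda$ can be replaced by a polynomial of degree $O(\Lambda/\eps)$. Cauchy's formula then expresses $e_o$ through the values of $G$ on a large circle. On that circle every deformed neuron is nearly linear, so Fourier norms barely grow from one layer to the next. Sums over many neurons are compressed by compound Poisson distributions. Appendix~\ref{app:fourier} contains the details and the softplus case.

\section{Lower bounds on the certified radius}

Both examples label a pair $u,v\in\{0,1\}^{n+1}$, with coordinates numbered from $0$, by
\begin{equation}\label{eq:label}
y(u,v)=(-1)^{u_0+v_0+u_1v_1+\dots+u_nv_n}.
\end{equation}
The first shows that the exponential in Theorem~\ref{thm:cert} cannot be replaced by a polynomial.

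\begin{theorem}\label{thm:three}
Let $\sigma$ be sigmoid or tanh, and take the inputs $x=(u,v)/\sqrt{2n+2}$. A three-layer network certifies all of them at a radius $\rho=\Theta(n^{-3/2})$. A two-layer network of any width can certify all of them only at radius $O(\sqrt n\,2^{-n/4})=\exp(-\Omega(\rho^{-2/3}))$.
\end{theorem}

For the second, fix an explicit code $\mathrm{Enc}:\{0,1\}^{n+1}\to\{\pm1\}^{D/2}$ with $D=O(n)$ and constant relative distance \cite{justesen}.

\begin{theorem}\label{thm:explicit}
Take the unit vectors $x=(\mathrm{Enc}(u),\mathrm{Enc}(v))/\sqrt D$ as inputs, with the uniform distribution.
\begin{enumerate}
\item[(a)] Some $C^2$ function, used with its true curvature, certifies all inputs at radius $\Omega(1)$.
\item[(b)] A sigmoid or tanh network of any depth and width can certify all inputs only at radius $O((\log D/D)^{1/8})$.
\item[(c)] For each of the three activations and each fixed $\rho>0$, the supremum over all networks of the certified accuracy at radius $\rho$ is at most $1/2+o(1)$ as $D\to\infty$.
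\end{enumerate}
\end{theorem}

Part (a) shows that the obstruction lies in the curvature bound, since the dual certificate succeeds when given the true curvature of a suitable function. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

Under the curvature bounds of Singla and Feizi, depth and width cannot turn a radius that vanishes with the dimension into one that does not. For sigmoid and tanh, the worst-case price of returning to two layers is exponential in a power of $1/\rho$. We have located that power only between $2/3$ and $8$, and for softplus our upper bound is doubly exponential. The constants are too large to predict accuracy on a particular benchmark. We make no claim about local curvature bounds or the bounds of \cite{esf}, and it would be useful to know whether they escape the collapse.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

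Rescaling the input and output, assume $R=K(f)=1$. Apply Theorem~\ref{thm:fourier} with accuracy $\eps'=\eps/5$, and let $F(x)=\int\cos(\omega\cdot x+b)\,d\mu$. We may assume $\mu\ne0$.

\emph{Sampling.} Let $\psi(\omega)=1+\|\omega\|^2/D$ and $Z=\int\psi\,d\mu\le2A_0$. Draw $N$ independent pairs $(\omega_j,b_j)$ from $\psi\mu/Z$, and put
\[
c_j=\frac{Z}{N\psi(\omega_j)}\le\frac{2A_0}N,\qquad F_N(x)=\sum_jc_j\cos(\omega_j\cdot x+b_j).
\]
Each matrix $c_j\omega_j\omega_j^T$ has norm at most $2A_0D/N$, and their sum has mean $\preccurlyeq A_0\bI$. By the matrix Chernoff bound \cite[Theorem 1.1]{tropp},
\begin{equation}\label{eq:chernoff}
\sum_jc_j\omega_j\omega_j^T\preccurlyeq6A_0\bI
\end{equation}
except with probability $D2^{-3N/D}$. By Cauchy--Schwarz, $F$ is $A_0$-Lipschitz, and under \eqref{eq:chernoff} $F_N$ is $4A_0$-Lipschitz.

The unit ball has an $\eps'/(5A_0)$-net of size at most $(11A_0/\eps')^D$. At each net point, Hoeffding's inequality gives $|F_N-F|\le\eps'$ except with probability $2\exp(-N\eps'^2/(8A_0^2))$. Hence for some $N\le(A_0/\eps')^{O(1)}D\log(2D)$ there is a sample that satisfies \eqref{eq:chernoff} and has $|F_N-F|\le2\eps'$ on the ball.

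\emph{Replacing cosines by neurons.} Let $\theta(t)=(1+\tanh t)/2$ for tanh, and $\theta(t)=\sigma(t+\frac12)-\sigma(t-\frac12)$ for softplus. In both cases $|\theta(t)-1_{t\ge0}|\le2e^{-|t|}$. Put $\delta=\eps'/(8A_0)$. Approximate $\cos(t+b_j)$ by a step function on a grid $(t_i)$ of spacing $\delta/8$ covering $|t|\le2\delta^{-1/2}$, extended by constants outside the grid. Replace the unit step at $t_i$ by $\theta(8(t-t_i)/\delta)$. The jumps are at most $\delta/8$, so this changes the function by less than $7\delta/8$.

The result is a one-dimensional network with error at most $\delta(1+t^2)$ on $\R$. It has $O(\delta^{-3/2})$ neurons and $\sum|c|w^2=O(\delta^{-5/2})$. Substitute $t=\omega_j\cdot x$ and sum with the weights $c_j$. By \eqref{eq:chernoff}, the total error is at most $8A_0\delta=\eps'$, and $K_2=O(A_0\delta^{-5/2})$.

Finally, the linear term $a\cdot x$ is the uniform limit of $(\sigma(\tau a\cdot x)-\sigma(0))/(\tau\sigma'(0))$ as $\tau\to0$. This single neuron adds $O(\tau\|a\|^2)$ to $K_2$. For small $\tau$ all the errors sum to at most $5\eps'=\eps$. All losses are polynomial in $A_0/\eps$, which preserves the form \eqref{eq:A}. \qed

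\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

\begin{lemma}\label{lem:cert}
Let $K$ be the curvature bound used for $f$, and let $\rho,t>0$.
\begin{enumerate}
\item[(a)] If $\rho_f(x_0)\ge\rho$, then $yf(x)\ge\frac K2(\rho^2-\|x-x_0\|^2)$ whenever $\|x-x_0\|\le\rho$.
\item[(b)] If $yf(x_0)\ge t\|\nabla f(x_0)\|+Kt^2/2$, then $\rho_f(x_0)\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The optimal $\eta$ lies in $(0,1/K]$ and satisfies $\eta yf(x)\ge(\rho^2-\|x-x_0\|^2)/2$.

(b) Put $q=\|\nabla f(x_0)\|$ and $\eta=t/(q+Kt)$. At distance $s$ from $x_0$, Taylor's theorem bounds the dual objective below by
\[
\frac{s^2}2+\eta\Big(qt+\frac{Kt^2}2-qs-\frac{Ks^2}2\Big)=\frac{t^2}2+\frac{\eta q}{2t}(s-t)^2 . \qedhere
\]
\end{proof}

Let $K=K(f)$, and apply Theorem~\ref{thm:collapse} with $R=2$ and $\eps=\rho^2/32$. The error is at most $K\rho^2/8$. If $\rho_f(x_0)\ge\rho$, part (a) gives $y\hat f\ge K\rho^2/4$ within distance $\rho/2$ of $x_0$.

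Put $a=y\hat f(x_0)$, $q=\|\nabla\hat f(x_0)\|$ and $t=\rho/(2\sqrt A)$. Then $K_2(\hat f)t^2/2\le a/2$. A step of length $t$ against the gradient of $y\hat f$ leaves $y\hat f$ positive, so $qt\le3a/2$. Thus $q(t/2)+K_2(\hat f)(t/2)^2/2\le a$, and part (b) certifies the radius $t/2$. \qed

\subsection{Proof of Lemma~\ref{lem:gate}}\label{app:gate}

Fix $x$, and let $\Delta_v^*=z_v(x)-z_v^0$ be the increments in the original network. Each $\phi_v^\gamma$ is $1$-Lipschitz and vanishes at $0$. Hence the vectors $(\Delta_v)_{v\in I}$ and $(\Delta_v^*)_{v\in I}$ both have norm at most $r^{(I)}$. This proves the second claim. Propagating differences through the layers gives
\begin{equation}\label{eq:hybrid}
|f(x)-f(0)-\Delta_o|\le\sum_{v\ne o}s_v\big|\phi_v^{\gamma_v}(\Delta_v^*)-\phi_v(\Delta_v^*)\big| .
\end{equation}

\emph{Weak layers.} Both activations satisfy $|\sigma''|\le2\sqrt{1-\sigma'}$. The integral of $1-\sigma'$ over the interval between $z_v^0$ and $z_v^0+t$ equals $|t|-|\phi_v(t)|$. Cauchy--Schwarz on this interval gives
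\[
|\phi_v(t)-\phi_v^0(t)|\le|t|\int|\sigma''|\le2|t|\sqrt{|t|(|t|-|\phi_v(t)|)}\le2|t|\sqrt{t^2-\phi_v(t)^2}.
\]
So a weak layer contributes at most $2\kappa_I\sqrt{\delta_I}$ to \eqref{eq:hybrid}, where
\[
\delta_I=(r^{(I)})^{-2}\sum_{v\in I}\big((\Delta_v^*)^2-\phi_v(\Delta_v^*)^2\big).
\]
The quantity $(r^{(I)})^{-2}\sum_{v\in I}(\Delta_v^*)^2$ starts at most at $1$, is at least $\delta_I$, and drops by at least $\delta_I$ from layer $I$ to layer $I+1$. Hence $\sum_I\delta_I\le1$. The weak layers contribute at most $2(\sum_{I\text{ weak}}\kappa_I^2)^{1/2}\le2\eps$.

\emph{Strong layers.} All slopes of $\sigma$ lie in $[0,1]$. So $\phi_v^\gamma(t)$ lies between $0$ and $t$, and $|\partial_\gamma\phi_v^\gamma(t)|\le|t|/\gamma$. Therefore
\[
|\phi_v^{\gamma_v}(t)-\phi_v(t)|\le|t|\min(1,E_v/T)\le|t|\sqrt{E_v/T}.
\]
By \eqref{eq:energy} and Cauchy--Schwarz, a strong layer contributes at most $\sqrt{\kappa_I/T}$. The strong layers together contribute at most $\sqrt{d/T}=\eps$. \qed

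\subsection{Proof of Lemma~\ref{lem:spectral}}\label{app:spectral}

Each of steps (a)--(d) is an induction over the layers. We drop the indices $v$ and $p$ where possible. Write $\bR=(\bB+\gamma\bV)^{-1}$, and let $\Phi=\be-\gamma\bV\bR\bV$ be the bracket in \eqref{eq:deform}. For a matrix, $\Imm\Phi=(\Phi-\Phi^*)/2i$.

\medskip\noindent\textbf{(a) The upper half-plane.} Let $\Imm\zeta>0$ and suppose $\Imm\be\succcurlyeq0$. Then $\Imm(\bB+\gamma\bV)\succcurlyeq\nu\Imm\zeta\,\bI$, so $\|\bR\|\le1/\Imm\zeta$ and the series \eqref{eq:deform} converges locally uniformly. From $\bR\bB+\gamma\bR\bV=\bI$ and $\bV\bR\bB=\bB\bR\bV$ we get
\[
\Phi+\ell\bZ=\bV\bR\bB=(\bR\bB)^*\bV(\bR\bB)+\gamma(\bR\bV)^*\bB(\bR\bV).
\]
Taking imaginary parts,
\begin{equation}\label{eq:im}
\Imm\Phi=(\bR\bB)^*(\Imm\be)(\bR\bB)+\gamma\nu(\Imm\zeta)(\bR\bV)^*(\bR\bV)\succcurlyeq0 .
\end{equation}
Thus all diagonal entries of all $\be_v$ and $\bn_v$ are holomorphic in the upper half-plane, with nonnegative imaginary part.

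\medskip\noindent\textbf{(b) The value at zero.} Suppose $\be$ is holomorphic near $0$ and $\be(0)=e\bZ$. At $\zeta=0$ we have $\bV=\Delta\bZ$ and $\bB+\gamma\bV=\bM_p(\bar z)$, where $\bar z=z^0+\gamma\Delta$. Put $\bar\nu=(\bar z^2+p^2)^{1/2}$. Then $\|\nu\bR\|=\nu/\bar\nu\le1+|\Delta|$ uniformly in $p$. So $\bn$ is holomorphic near $0$, and it is real for real $\zeta$.

Since $\bU/\nu=\bM_p(z^0)^{-1}$, the resolvent identity gives
\[
\frac1{\nu^2}\bU\Phi(0)\bU=-\left[\frac{\bM_p(\bar z)^{-1}-\bM_p(z^0)^{-1}}\gamma-\ell\,\frac{d}{dz}\bM_p(z)^{-1}\Big|_{z=z^0}\right].
\]
For $\gamma=0$ the quotient is read as its limit. By \eqref{eq:pf}, $\sum_p2\Diag\bM_p(z)^{-1}=(\tanh z)\bZ$. Since $\bX\bZ\bX=-\bZ$, we obtain $\bn(0)=n\bZ$. By \eqref{eq:rem}, $\be(0)=e\bZ$ holds in the next layer. In particular $G(x,0)=e_o(x)$.

\medskip\noindent\textbf{(c) The derivative at zero.} Put $\zeta=it$ in \eqref{eq:im}, divide by $t$, and let $t\downarrow0$. At $\zeta=0$, the matrix $\bR\bB$ is $\nu/\bar\nu$ times an orthogonal matrix, and $\bR\bV$ is $\Delta/\bar\nu$ times one. Also $\be'(0)\succcurlyeq0$ by (a). Taking traces and using \eqref{eq:pf},
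\[
\tr\bn'(0)=\sum_p\frac2{\bar\nu_p^2}\Big(\tr\be'(0)+\frac{2\gamma\Delta^2}{\nu_p}\Big)\le\tr\be'(0)+2\Delta^2 .
\]
Moreover $\tr\be_v'(0)=\sum_u|W_{vu}|\tr\bn_u'(0)$. Lemma~\ref{lem:gate} now gives
\[
\partial_\zeta G(x,0)\le\tr\be_o'(0)\le2\sum_{v\ne o}s_v\Delta_v^2\le2 .
\]

\medskip\noindent\textbf{(d) Large $\zeta$.} This step holds for every $x\in\R^D$. With $\bY=\gamma^{1/2}\bV$,
\begin{equation}\label{eq:N}
\Phi=\be-\nu^{-1}\bN(\bY),\qquad\bN(\bY)=\bY\big(\bU+\zeta\bI+\nu^{-1}\gamma^{1/2}\bY\big)^{-1}\bY .
\end{equation}
If $|\zeta|\ge4$ and $\|\bY\|\le|\zeta|/4$, the inverse has norm at most $2/|\zeta|$.

Let $|\zeta|\ge\Lambda$. We claim that
\begin{equation}\label{eq:large}
\|\bY_v\|\le2\sqrt T,\qquad\|\bn_v\|\le\alpha_jE_v,\qquad\alpha_j=\frac4{|\zeta|}\Big(1+\frac1d\Big)^j\le\frac{12}{|\zeta|},
\end{equation}
where $j$ counts the strong layers up to and including that of $v$. In a weak layer, $\bY=0$ and $\|\bn\|\le\|\be\|$ by \eqref{eq:pf}. In a strong layer, put $\alpha=\alpha_{j-1}$, so that $\|\be\|\le\alpha(E-\ell^2)$. Since $\ell^2\le E$ and $\gamma E\le\gamma^{1/2}E\le T$,
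\[
\|\bY\|\le\sqrt T+\alpha T\le2\sqrt T\le|\zeta|/4,\qquad\|\bY\|^2\le2\ell^2+2\alpha^2T(E-\ell^2).
\]
Therefore
\[
\|\bn\|\le\|\be\|+\frac{2\|\bY\|^2}{|\zeta|}\le\frac4{|\zeta|}\ell^2+\alpha\Big(1+\frac{4\alpha T}{|\zeta|}\Big)(E-\ell^2).
\]
As $4\alpha T/|\zeta|\le48T/\Lambda^2\le1/d$, the claim follows. So $G(x,\cdot)$ is holomorphic on $|\zeta|>\Lambda$, real at real points there, and $O(1/|\zeta|)$.

\medskip\noindent\textbf{(e) The measure.} By the Nevanlinna representation, a holomorphic function on the upper half-plane with nonnegative imaginary part and $G(it)=O(1/t)$ equals $\int dm(\lambda)/(\lambda-\zeta)$ for a finite positive measure $m$. By Stieltjes inversion, $m$ vanishes on every open interval to which $G$ extends continuously with real values. Steps (a), (b) and (d) therefore give a measure $m_x$ supported in $[-\Lambda,\Lambda]$ and away from $0$. The representation extends analytically to $|\zeta|>\Lambda$ and to a neighborhood of $0$. Steps (b) and (c) then give the two statements about integrals. \qed

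\subsection{Proof of Theorem~\ref{thm:fourier}}\label{app:fourier}

We keep the normalization of Section~\ref{sec:fourier}. It suffices to obtain error $O(\eps)$ for all $\eps$ below an absolute constant.

\paragraph{Two classes of functions.} Let $Q\succcurlyeq0$, and let $\mu$ range over finite complex measures on $\R^D$ with $\int\omega\omega^Td|\mu|\preccurlyeq Q$. Define
\[
\cL(Q)=\Big\{\int(e^{i\omega\cdot x}-1-i\omega\cdot x)\,d\mu\Big\},\qquad
\cA(Q)=\Big\{\int e^{i\omega\cdot x}d\mu:\ |\mu|(\R^D)\le1\Big\}.
\]
Both classes are closed under taking real parts. They have the following further properties.
\begin{enumerate}
\item[(F1)] If $F_u\in\cL(Q_u)$, then a finite sum $\sum c_uF_u$ lies in $\cL(\sum|c_u|Q_u)$. The class $\cA(Q)$ is closed under countable combinations with $\sum|c_u|\le1$.
\item[(F2)] If $F_1,F_2\in\cA(Q)$, then $F_1F_2\in4\cA(Q)$. Indeed, the measures convolve, and $(\omega+\omega')(\omega+\omega')^T\preccurlyeq2\omega\omega^T+2\omega'\omega'^T$.
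\item[(F3)] If $F\in c\cA(Q)$ and $F=O(\|x\|^2)$ near $0$, then $F\in\cL(cQ)$.
\item[(F4)] Every $F\in\cL(Q)$ equals $\sum_{j=1}^4i^j\Psi_j$, where each $\Psi_j\in\cL(Q)$ comes from a positive measure. Such a $\Psi$ satisfies $\operatorname{Re}\Psi\le0$ and $|\Psi|\le x^TQx/2$. For $t\ge0$, $e^{t\Psi}$ is the characteristic function of a centered compound Poisson vector with covariance $\preccurlyeq tQ$.
\end{enumerate}
The class $\cL$ handles long sums and $\cA$ handles products. The next lemma passes from the first to the second.

\begin{lemma}\label{lem:damp}
Let $Q\succcurlyeq ww^T$, $E=x^TQx$, $T\ge2$ and $\gamma=e^{-E/T}$. Then $\gamma^{1/2}\in\cA(Q)$ and $\gamma^{1/2}(w\cdot x)\in\sqrt T\cA(Q)$. For every $F\in\cL(Q)$ and integer $k\ge1$ there is $\tilde F\in32Tk^2\cA(Q)$ with
\[
|\tilde F-\gamma^{1/2}F|\le5\cdot2^{-k}\min(E,2T)\quad\text{on }\R^D .
\]
\end{lemma}

\begin{proof}
Let $\omega=\xi w/\sqrt T+\omega'$, where $\xi\sim N(0,1)$ and $\omega'\sim N(0,(Q-ww^T)/T)$ are independent. Then $\gamma^{1/2}=\E e^{i\omega\cdot x}$ and $\gamma^{1/2}(w\cdot x)=-i\sqrt T\,\E[\xi e^{i\omega\cdot x}]$. Since $\E|\xi|\le1$ and $\E[|\xi|\omega\omega^T]\preccurlyeq2Q/T$, the first two claims follow.

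Markov's inequality states that $|P'(0)|\le2k^2\max_{[0,1]}|P|$ for polynomials of degree at most $k$. By duality, there is a finitely supported signed measure $\tau$ on $[0,1]$, of total variation at most $2k^2$, with $\int P\,d\tau=P'(0)$ for all such $P$.

For each $\Psi$ in (F4), put $H_t=\gamma^{1/2}e^{t\Psi/(4T)}$. For $0\le t\le1$ this is the characteristic function of a centered vector with covariance $\preccurlyeq5Q/(4T)$, so it lies in $\cA(Q)$. Let $a=E/(2T)$. Expanding $H_t$ in powers of $t$ gives
\[
\Big|4T\!\int H_t\,d\tau(t)-\gamma^{1/2}\Psi\Big|\le8Tk^2e^{-a}\sum_{j>k}\frac{(a/4)^j}{j!}\le k^24^{-k}\min(E,2T).
\]
Combine the four parts and use $4k^22^{-k}\le5$.
\end{proof}

For each activation we now show that, on the unit ball,
\begin{equation}\label{eq:goal}
e_o\text{ is within }4\eps\text{ of a function in }\cL(A_1\bI),\quad\text{with }A_1\text{ of the form \eqref{eq:A}.}
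\end{equation}

\paragraph{Tanh: approximating $G$ on a large circle.} Put
\[
k=\lceil\eps^{-5}\rceil,\qquad\delta=5\cdot2^{-k},\qquad P=33Tk^2,\qquad\Lambda'=128dP^2,
\]
and fix $\zeta$ with $|\zeta|=\Lambda'$. We construct diagonal matrices $\tilde\bn_v(x)$ with entries in $\cL(\frac jdQ_v)$ such that
\begin{equation}\label{eq:ind}
\|\tilde\bn_v-\bn_v\|\le\beta_jE_v\ \text{ on }\R^D,\qquad\beta_j=\delta\big((1+1/d)^j-1\big)\le2\delta .
\end{equation}
As before, $j$ counts the strong layers so far.

Form $\tilde\be_v$ from the $\tilde\bn_u$ as $\be_v$ is formed from the $\bn_u$. By (F1) and the definition of $Q_v$, it satisfies the bounds of the previous layer with $Q_v$ and $E_v$ in place of $Q_u$ and $E_u$. Consider the linear part of \eqref{eq:deform}, namely $\be\mapsto\sum_p2\nu_p^{-2}\Diag(\bO_p\be\bO_p^T)$. Each output entry is a nonnegative combination of the two input entries, with constant coefficients of sum at most $1$. This map preserves both bounds, which settles weak layers.

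Suppose $v$ lies in the $j$-th strong layer. Lemma~\ref{lem:damp}, applied to the entries of $\tilde\be_v$, gives a diagonal matrix $\tilde\bY$ with entries in $P\cA(Q_v)$ and
\[
\|\tilde\bY-\bY\|\le(\beta_{j-1}+\delta)E_v .
\]
Define $\tilde\bn_v$ by \eqref{eq:deform}, with $\tilde\be_v-\nu^{-1}\bN(\tilde\bY)$ as the bracket. Expand
\[
\bN(\tilde\bY)=\sum_{l\ge0}(-\gamma^{1/2}/\nu)^l\,\tilde\bY\big((\bU+\zeta\bI)^{-1}\tilde\bY\big)^{l+1}.
\]
An entry of the $l$-th term is a sum of $2^l$ products. Each product has $l+2$ entries of $\tilde\bY$, $l$ factors $\gamma^{1/2}$, and a constant of modulus at most $(2/\Lambda')^{l+1}$. By (F1) and (F2), the entries of $\bN(\tilde\bY)$ lie in $c\cA(Q_v)$, where
\[
c=\sum_{l\ge0}2^l(2/\Lambda')^{l+1}4^{2l+1}P^{l+2}\le\frac{16P^2}{\Lambda'}=\frac1{8d}.
\]
Conjugating by $\bO_p$ and summing over $p$ costs a factor of at most $2$. The result is $O(\|x\|^2)$ near $0$, because $\tilde\bY=O(\|x\|)$. By (F3) and (F1), the entries of $\tilde\bn_v$ lie in $\cL(\frac jdQ_v)$.

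Both $\tilde\bY$ and, by \eqref{eq:large}, $\bY$ have norm at most $P$. On that ball of matrices, the map $\bN$ in \eqref{eq:N} has Lipschitz constant at most $4P/\Lambda'+4P^2/\Lambda'^2\le1/d$. So \eqref{eq:ind} holds with $\beta_j=\beta_{j-1}+(\beta_{j-1}+\delta)/d$, as required.

At the output, \eqref{eq:energy} gives a function $\tilde G_\zeta\in\cL(\bI)$ with $|\tilde G_\zeta-G(\cdot,\zeta)|\le2\delta$ on the unit ball.

\paragraph{Tanh: returning to $\zeta=0$.} Let $J$ be the least odd integer with $J\ge\Lambda/\eps$, and let $C_J$ be the Chebyshev polynomial of degree $J$. It is odd and $C_J'(0)=\pm J$. With the matching sign, the equation
\[
\lambda-\lambda^2\Pi(\lambda)=\pm\frac\Lambda JC_J(\lambda/\Lambda)
\]
therefore defines a polynomial $\Pi$. The right side has modulus at most $\eps$ on $[-\Lambda,\Lambda]$, so Lemma~\ref{lem:spectral} gives
\[
\Big|e_o(x)-\int\Pi\,dm_x\Big|\le\eps\int\frac{dm_x}{\lambda^2}\le2\eps .
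\]
Let $\zeta_l=\Lambda'e^{2\pi il/N}$. By Cauchy's formula,
\[
-\frac1N\sum_{l=1}^N\zeta_l\Pi(\zeta_l)G(x,\zeta_l)\longrightarrow\int\Pi\,dm_x\qquad(N\to\infty).
\]
The convergence is uniform on the unit ball, since $m_x$ has mass at most $2\Lambda^2$. Choose $N$ to make the difference at most $\eps$.

Since $|C_J(z)|\le(3|z|)^J$ for $|z|\ge1$, we have $|\zeta_l\Pi(\zeta_l)|\le A_1:=2\Lambda'^J$. Here $J=O(\eps^{-4})$ and $\Lambda'=\eps^{-O(1)}$, so $A_1=\exp(O(\eps^{-4}\log(1/\eps)))$. Replacing each $G(\cdot,\zeta_l)$ by $\tilde G_{\zeta_l}$ yields a function in $\cL(A_1\bI)$. The added error is at most $2\delta A_1$, which is below $\eps$ because $k\ge\eps^{-5}$. This proves \eqref{eq:goal} for tanh.

\paragraph{Softplus.} Here we approximate \eqref{eq:rem} directly. Since $|n_v|\le|e_v|+\ell_v^2$, induction gives $|e_v|\le E_v$. Thus $Y=\gamma^{1/2}\Delta$ satisfies $|Y|\le2T$ and $|Y|\le(1+\sqrt T)\sqrt E$. Moreover,
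\[
n=\sigma'(z^0)e+Y^2\vartheta(\gamma^{1/2}Y),\qquad\vartheta(t)=\int_0^1(1-s)\sigma''(z^0+st)\,ds .
\]
The function $\vartheta$ is holomorphic and bounded by $1$ on $|\Imm t|\le1$. Put $\delta=\eps(12T)^{-d}$. By Bernstein's theorem on polynomial approximation of analytic functions, there is a real polynomial $\Pi$ of degree $J=O(T\log(T/\delta))=\eps^{-O(1)}$ within $\delta$ of $\vartheta$ on $[-3T,3T]$. It is bounded by $2$ on $[-1,1]$, so its coefficients have absolute sum $e^{O(J)}$.

Suppose the previous layer has real approximants $\tilde n_u\in\cL(\alpha Q_u)$ with error at most $\beta E_u$. Initially $\alpha=1$ and $\beta=0$. Let $\tilde e=\sum_uW_{vu}\tilde n_u$. In a weak layer, take $\tilde n=\sigma'(z^0)\tilde e$, which preserves $\alpha$ and $\beta$.

In a strong layer, apply Lemma~\ref{lem:damp} to $\tilde e/\alpha$ with $k=\lceil\log_2(5\alpha/\delta)\rceil$. This gives a real $\tilde Y\in33\alpha Tk^2\cA(Q_v)$ with $|\tilde Y-Y|\le(\beta+\delta)\min(E,2T)$. As long as $\beta+\delta\le1/2$, we have $|\tilde Y|\le3T$ and $\tilde Y^2\le9TE$. Take
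\[
\tilde n=\sigma'(z^0)\tilde e+\tilde Y^2\Pi(\gamma^{1/2}\tilde Y).
\]
The map $Y\mapsto Y^2\vartheta(\gamma^{1/2}Y)$ has derivative of modulus at most $|Y|/4\le T$ on $[-3T,3T]$. So the new error coefficient $\beta'=\beta+T(\beta+\delta)+9T\delta$ satisfies $\beta'+\delta\le12T(\beta+\delta)$. Hence $\beta+\delta\le\eps$ throughout.

By (F1)--(F3), the new size coefficient satisfies $\alpha'\le(O(\alpha Tk^2))^{J+2}$, so $1+\log\alpha'\le\eps^{-O(1)}(1+\log\alpha)$. After at most $d$ strong layers, $\log\alpha\le\exp(O(\eps^{-2}\log(1/\eps)))$. Together with \eqref{eq:energy}, this proves \eqref{eq:goal} for softplus.

\paragraph{Bounding the mass.} By (F4), the function in \eqref{eq:goal} is $A_1\sum_{j=1}^4i^j\Psi_j$, with $\operatorname{Re}\Psi_j\le0$ and $|\Psi_j|\le1/2$ on the unit ball. Replace $\Psi_j$ by $(e^{t\Psi_j}-1)/t$, where $t=\eps/A_1$. Each $\Psi_j$ changes by at most $t/8$, and the new function lies in $(8A_1^2/\eps)\cA(\bI)$. Take its real part, and absorb the phase of the measure into $b$. By Lemma~\ref{lem:gate}, the resulting mixture of cosines is within $8\eps$ of $f(x)-f(0)-\nabla f(0)\cdot x$. \qed

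\subsection{Proofs of Theorems~\ref{thm:three} and~\ref{thm:explicit}}\label{app:lower}

In both tasks $x=(x_1(u),x_2(v))$ and $\|x\|\le1$. The matrix \eqref{eq:label} is the tensor product of a rank-one sign matrix and a Hadamard matrix of order $2^n$. So, for uniform $u,v$ and any complex functions $\alpha,\beta$,
\begin{equation}\label{eq:lindsey}
|\E[y\,\alpha(u)\beta(v)]|\le2^{-n/2}\|\alpha\|_\infty\|\beta\|_\infty .
\end{equation}
Because of $u_0$ and $v_0$, the label is orthogonal to every function of $u$ alone or of $v$ alone, and hence to affine functions of $x$. For $\omega=(\omega_1,\omega_2)$ it follows that
\[
|\E[ye^{i\omega\cdot x}]|=\big|\E[y(e^{i\omega_1\cdot x_1}-1)(e^{i\omega_2\cdot x_2}-1)]\big|\le2^{-n/2}\|\omega\|^2 .
\]
Write $\sigma''(t)=\int e^{i\xi t}\chi(\xi)\,d\xi$. Here $\chi$ is integrable, because $\sigma''$ is a Schwartz function. Then
\[
\sigma(b+t)=\sigma(b)+\sigma'(b)t-\int(e^{i\xi t}-1-i\xi t)\,\xi^{-2}e^{i\xi b}\chi(\xi)\,d\xi ,
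\]
so $|\E[y\sigma(w\cdot x+b)]|=O(2^{-n/2}\|w\|^2)$. Since $h\sum_j|c_j|\|w_j\|^2\le DK_2(\hat f)$, every two-layer network satisfies
\begin{equation}\label{eq:corr}
\E[y\hat f(x)]=O\big(D2^{-n/2}K_2(\hat f)\big).
\end{equation}

\paragraph{Theorem~\ref{thm:three}.} If $\hat f$ certifies every input at radius $\rho'$, Lemma~\ref{lem:cert}(a) gives $y\hat f\ge K_2(\hat f)\rho'^2/2$ on the data. With $D=2n+2$, \eqref{eq:corr} gives $\rho'=O(\sqrt n\,2^{-n/4})$.

For the three-layer network, note that $1$, $\tanh t$ and $\tanh(t-1)$ are linearly independent on $\{0,1,2\}$. Use these two neurons at $t=u_i+v_i$ for each $i$. An affine combination $k(x)$ of the first layer, with $O(1)$ weights, then equals $u_0+v_0+\sum_{i\ge1}u_iv_i$ on the data. Put
\[
f(x)=1+\sum_{j=1}^{n+2}(-1)^j\Big(1+\tanh\big(3(k(x)-j+\tfrac12)\big)\Big).
\]
With the sign function in place of tanh, this equals $y$ on the data. The difference is at most $4\sum_{i\ge0}e^{-6i-3}<1/2$, so $yf\ge1/2$.

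We have $r^{(1)}=O(\sqrt n)$, $r^{(2)}=O(n^{3/2})$, $\max_jS_j^{(1)}=O(n)$ and $\max_jS_j^{(2)}=1$. Thus $K(f)=O(n^3)$. Also $|\partial f/\partial k|=O(1)$ and $\|\nabla k\|=O(n)$. Lemma~\ref{lem:cert}(b) certifies a radius of order $n^{-3/2}$. \qed

\paragraph{Theorem~\ref{thm:explicit}.} (a) Distinct inputs $x_j$ are at least $2r$ apart, for a constant $r>0$. The function $\sum_jy_j(r^2-\|x-x_j\|^2)_+^3$ is $C^2$ and has curvature at most $6r^4$. At $x_j$ it has value $y_jr^6$ and gradient zero. Lemma~\ref{lem:cert}(b) certifies the radius $r/\sqrt3$.

(b) Suppose $f$ certifies every input at radius $\rho\le1$. Theorem~\ref{thm:collapse} with $\eps=\rho^2/4$ gives $y\hat f\ge K(f)\rho^2/4$ on the data. By \eqref{eq:corr}, $\rho^2=O(D2^{-n/2}A(\rho^2/4))$. So $\rho^{-8}\log(2/\rho)=\Omega(D)$, which is the claim.

(c) Assume $\rho\le1$, and suppose $f$ certifies a fraction $q>1/2$ of the inputs. Put $K=K(f)$ and $B=K+\|\nabla f(0)\|$. Both labels occur among the certified inputs, so $f$ has a zero in the unit ball. It is $B$-Lipschitz there, and hence $|f|\le2B$.

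At a certified input $x_0$, Lemma~\ref{lem:cert}(a) gives $K\le2yf(x_0)/\rho^2$. Since $yf\ge0$ within distance $\rho$, Taylor's theorem gives $\rho\|\nabla f(x_0)\|\le yf(x_0)+K\rho^2/2\le2yf(x_0)$. Therefore
\[
B\le2K+\|\nabla f(x_0)\|\le6yf(x_0)/\rho^2 .
\]

Let $H$ be the approximant of $f$ in Theorem~\ref{thm:fourier} with $\eps=\rho^2/12$, including its affine part, divided by $B$. Then $|H|\le3$ on the data and $yH\ge\rho^2/12$ at certified inputs. Moreover, $H$ is a mixture of products $\alpha(u)\beta(v)$ with $|\alpha|,|\beta|\le1$ and total weight at most $A_0+4$. The same holds for $H^j$, with weight $(A_0+4)^j$.

Fix $\delta>0$ and a polynomial $\Pi$ with $|\Pi|\le1$ on $[-3,3]$ and $\operatorname{sign}(t)\Pi(t)\ge1-\delta$ for $\rho^2/12\le|t|\le3$. By \eqref{eq:lindsey},
\[
2q-1-\delta\le\E[y\,\Pi(H)]\le C(\rho,\delta)\,2^{-n/2},
\]
where $C(\rho,\delta)$ does not depend on $f$ or $n$. Let $n\to\infty$ and then $\delta\to0$. \qed

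\begin{thebibliography}{99}\small
\bibitem{anil} C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
\bibitem{depthlip} Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.
\bibitem{eldan} R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
\bibitem{ef} T. Entesari, M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621.
\bibitem{esf} T. Entesari, S. Sharifi, M. Fazlyab. Compositional curvature bounds for deep neural networks. ICML, 2024.
\bibitem{fgg} E. Farhi, J. Goldstone, S. Gutmann. A quantum algorithm for the Hamiltonian NAND tree. Theory of Computing, 2008.
\bibitem{hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, G. Tur\'an. Threshold circuits of bounded depth. J. Comput. Syst. Sci., 1993.
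\bibitem{huster} T. Huster, C.-Y. J. Chiang, R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. arXiv:1807.09705.
\bibitem{indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
\bibitem{justesen} J. Justesen. A class of constructive asymptotically good algebraic codes. IEEE Trans. Inf. Theory, 1972.
\bibitem{lmrss} T. Lee, R. Mittal, B. Reichardt, R. \v Spalek, M. Szegedy. Quantum query complexity of state conversion. FOCS, 2011.
\bibitem{pettie} S. Pettie, D. Wang. Sketching, moment estimation, and the L\'evy--Khintchine representation theorem. ITCS, 2025.
\bibitem{ses} I. Safran, R. Eldan, O. Shamir. Depth separations in neural networks: what is actually being separated? COLT, 2019.
\bibitem{srv} I. Safran, D. Reichman, P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. COLT, 2025.
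\bibitem{sharifi} S. Sharifi, M. Fazlyab. Provable bounds on the Hessian of neural networks: derivative-preserving reachability analysis. arXiv:2406.04476.
\bibitem{sf} S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. ICML, 2020. arXiv:2006.00731.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{venturi} L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. JMLR, 2022.
\bibitem{weng} T.-W. Weng et al. On extensions of CLEVER: a neural network robustness evaluation algorithm. arXiv:1810.08640.
\bibitem{zlj} Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.
\end{thebibliography}

\end{document}
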